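# The Limits of Imputation in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional reinforcement learning algorithm combines a set of statistics with an imputation strategy. The known approximation guarantees for categorical and quantile algorithms lose a factor of the effective horizon $H$, and we ask whether any imputation strategy can remove it. For categorical statistics on $K$ atoms, the answer is yes. We construct an exact, nonlinear strategy with error $O(1/K)$ uniformly in the horizon, and this rate is optimal. For $K$ quantiles, the answer is no. Under every strategy, two states can have identical learnt quantiles while their values differ by order $\min(H,\log K)/K$ times the range of returns. A complementary upper bound shows that the existing quantile rate is optimal over all strategies precisely when $K$ is at least exponential in $H$.

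## 1. Introduction

Rowland et al. (2019) describe a distributional reinforcement learning (DRL) algorithm by two choices. The first is a finite set of *statistics* to store. The second is an *imputation strategy*, which turns the stored values into a distribution that can be backed up. They show that the statistics of categorical DRL (CDRL) and quantile DRL (QDRL) cannot be learnt exactly, and bound the error through the notion of *approximate Bellman closedness*. Both bounds exceed the resolution of the representation by a factor of order $H=1/(1-\gamma)$.

Later work has sharpened the constant for QDRL (Rowland et al., 2023; 2024). Most recently, Bringas Miranda et al. (2026) showed that the factor $H$ is attained by standard QDRL, and that it is avoided by learning moments instead. These analyses of QDRL fix the imputation strategy, so they do not tell us which of the two choices causes the error. We therefore optimise over all imputation strategies, and ask:

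(i) Can categorical statistics be learnt with no dependence on the horizon?

(ii) Can the same be done for quantiles?

(iii) When is the existing rate for quantiles the best possible?

We answer (i) positively in Section 3, by treating imputation as a control problem whose value is bounded through a Skorokhod embedding. We answer (ii) negatively in Section 4.1, with a lower bound that requires no regularity of the strategy. Section 4.2 settles (iii).

## 2. Background

Let $\mathcal M$ be the class of finite MDPs with discount factor $\gamma\in(0,1)$ and rewards in $[-R_{\max},R_{\max}]$. Returns lie in an interval $I$ of length $D=2R_{\max}H$. With $f_{r,\gamma}(z)=r+\gamma z$, the return distributions $\eta_\pi$ of a policy $\pi$ form the fixed point of

$$(\mathcal T^\pi\eta)(x,a)=\mathbb E_\pi\big[(f_{R_0,\gamma})_\#\eta(X_1,A_1)\mid X_0=x,A_0=a\big].$$

This operator is a $\gamma$-contraction in the supremum versions of the Wasserstein distances $W_1$ and $W_\infty$ (Bellemare et al., 2017).

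### 2.1 Statistics and imputation strategies

Let $s$ be a vector of statistics. An imputation strategy $\Psi$ assigns to each attainable value $\sigma$ a probability distribution on $\mathbb R$ with $s(\Psi\sigma)=\sigma$. It may depend on $s$, $\gamma$ and $R_{\max}$, but not otherwise on the MDP. The associated update is

$$\hat s(x,a)\leftarrow s\big((\mathcal T^\pi\Psi\hat s)(x,a)\big).\tag{1}$$

**Definition 2.1 (Closedness error).** Let $\varepsilon(\Psi)$ be the supremum of the average over $k$ of $|\hat s_k(x,a)-s_k(\eta_\pi(x,a))|$. The supremum runs over MDPs in $\mathcal M$, policies, fixed points $\hat s$ of (1), and pairs $(x,a)$. We set $\varepsilon(\Psi)=\infty$ if (1) has no fixed point for some MDP and policy.

Thus $\varepsilon(\Psi)$ is the least $\varepsilon$ for which $(s,\Psi)$ is $\varepsilon$-approximately Bellman closed.

### 2.2 Categorical and quantile statistics

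**CDRL.** Take $K\ge2$ evenly spaced atoms spanning $I$. The projection $\Pi$ clips each point to $I$ and splits it between its neighbouring atoms, preserving the mean. It is affine and non-expansive in $W_1$. The statistics of $\mu$ are the first $K-1$ cumulative probabilities of $\Pi\mu$.

We may therefore identify statistic values with points $p$ of the simplex $\mathcal P_K$ of distributions on the atoms. An imputation strategy is then any map with $\Pi\Psi p=p$, and the standard one is $\Psi p=p$.

**QDRL.** The statistics are $s_k(\mu)=\inf\{z:F_\mu(z)\ge\tau_k\}$, where $\tau_k=\frac{2k-1}{2K}$. The standard strategy puts mass $1/K$ at each of them.

Write $\varepsilon_{\mathrm C}$ and $\varepsilon_{\mathrm Q}$ for the infimum of $\varepsilon(\Psi)$ over all strategies in the two cases. Theorems 4.6 and 4.7 of Rowland et al. (2019) give

$$\varepsilon_{\mathrm C}\le\frac{\gamma H}{2(K-1)},\qquad \varepsilon_{\mathrm Q}\le\frac{(5-2\gamma)HD}{K}.\tag{2}$$

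## 3. Optimal imputation for categorical statistics

In Sections 3.1 and 3.2 we change units so that the atoms are $0,1,\dots,N$, with $N=K-1$. The possible backup maps are then $\mathcal F=\{f_{r,\gamma}:0\le r\le(1-\gamma)N\}$. The average error of $p$ against $\eta$ is $W_1(p,\Pi\eta)/N$, which is at most $W_1(p,\eta)/N$.

### 3.1 Accumulation of rounding errors

A better analysis alone cannot remove the horizon from (2).

**Lemma 3.1.** *If $K-1\ge H$, the standard CDRL strategy has $\varepsilon(\Psi)\ge(\sqrt H/6-1/2)/(K-1)$.*

This is the familiar numerical diffusion of upwind schemes for transport equations, and the proof is the usual random-walk calculation (Delarue and Lagoutière, 2011). In that literature, positive linear schemes are limited to first-order accuracy (Godunov, 1959), and nonlinear reconstructions are used to counter diffusion (Després and Lagoutière, 2001). Here we need a reconstruction that works for arbitrary distributions, under arbitrary sequences of shifts and mixtures.

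### 3.2 Imputation as a control problem

By the *spectrum* of a function we mean the support of its distributional Fourier transform, with $e^{i\xi z}$ having frequency $\xi$. Let $\mathcal B$ be the class of smooth real functions $\varphi$ such that $|\varphi'|\le1$ and $\varphi'$ has spectrum in $[-1,1]$. Define

$$\|\mu-\mu'\|=\sup_{\varphi\in\mathcal B}\int\varphi\,\mathrm d(\mu-\mu'),\qquad d(\nu,f)=\|\Pi f_\#\nu-f_\#\Pi\nu\|.$$

The seminorm ignores detail at the scale of the grid. The cost $d(\nu,f)$ is the error introduced by one backup when $\nu$ is imputed.

Consider the following game. In position $p$, the learner chooses $\nu\in\mathscr P([0,N])$ with $\Pi\nu=p$. An opponent chooses $f\in\mathcal F$, the learner pays $d(\nu,f)$, and play moves to $\Pi f_\#\nu$.

**Lemma 3.2.** *There is a continuous convex function $\Phi:\mathcal P_K\to[0,\infty)$ such that*

$$\Phi(p)=\min_{\nu\in\mathscr P([0,N]):\,\Pi\nu=p}\Gamma(\nu),\qquad \Gamma(\nu)=\max_{f\in\mathcal F}\big[d(\nu,f)+\gamma\Phi(\Pi f_\#\nu)\big].\tag{3}$$

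*There is also a continuous, piecewise affine imputation strategy $\Psi^*:\mathcal P_K\to\mathscr P([0,N])$ with $\Gamma(\Psi^*p)\le\Phi(p)+1-\gamma$ for all $p$.*

The game has no stochastic transitions, but convexity of $\Phi$ will account for them. Moreover, although $\Psi^*$ has no memory, we are free to bound $\Phi$ using a learner that does.

**Lemma 3.3.** *If $\gamma\ge1/2$, then $\Phi\le58$.*

The idea is that a density with a narrow spectrum passes through the grid with no low-frequency error from rounding. The learner lets each particle of mass diffuse, and stops it in such a way that the stopped particles build up such a density. The total cost is then controlled by the variance of this density, however many backups are needed. The stopping rule is the randomised two-point rule of Skorokhod (1965), and the density is the classical Jackson kernel.

### 3.3 A horizon-free guarantee

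**Theorem 3.4.** *For every $K\ge2$ and $\gamma\in(0,1)$, the CDRL statistics have a continuous imputation strategy, with values in $\mathscr P(I)$, with the following properties. For every MDP in $\mathcal M$ and every policy, update (1) has a fixed point, and from every initialisation its iterates $p_n$ satisfy*

$$\limsup_{n\to\infty}\ \max_{x,a}W_1\big(p_n(x,a),\eta_\pi(x,a)\big)\le\frac{125\,D}{K-1}.$$

*In particular, $\varepsilon_{\mathrm C}\le125/(K-1)$. Conversely, $\varepsilon_{\mathrm C}\ge1/(50(K-1))$ whenever $\gamma\ge0.9$ and $K\ge11$.*

The error is thus a bounded number of grid cells at every horizon. This matches the rate $O(D/K)$ that Bringas Miranda et al. (2026) obtain from $K$ moments, although moments are Bellman closed and the categorical statistics are not. Since $\Pi$ preserves means on $I$, expected returns are still learnt exactly.

## 4. The limits of imputation for quantiles

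### 4.1 A lower bound for all strategies

The standard QDRL strategy overlooks events of probability below $1/(2K)$, and the example of Bringas Miranda et al. (2026) exploits this. A strategy that spreads mass between the quantiles can detect such events. The next result shows that every strategy can nevertheless be defeated.

**Theorem 4.1.** *Let $K\ge8$ and $T=\lfloor\log_2K\rfloor-2$, and let $\Psi$ be any imputation strategy for the QDRL statistics. There is a single-action MDP in $\mathcal M$, with deterministic rewards and at most $K$ states, on which (1) has a unique fixed point. Two of its states have identical learnt quantiles, and expected returns that differ by at least*

$$\frac{3D}{16K}\sum_{t=1}^T\gamma^t.$$

*Consequently,*

$$\varepsilon_{\mathrm Q}\ge\frac DK\Big(\frac{3\gamma}{64}\min(H,T)-\frac12\Big).$$

Since the learnt quantiles coincide, no method of reading values from them avoids this error. The theorem therefore also quantifies, for all strategies at once, the failure of mean consistency noted by Rowland et al. (2019, Lemma 4.8).

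Each stage of the construction inspects the imputed distribution, and adds atoms until every quantile level lies well inside a jump of the CDF. A mass of $1/(4K)$ can then be moved across the whole of $I$ without changing any quantile. The mass needed for these atoms doubles at each stage, which allows about $\log_2K$ stages. Recursively built indistinguishable pairs also underlie the lower bound of Cormode and Veselý (2020) for comparison-based streaming summaries. In our setting the strategy may be an arbitrary function of the stored real numbers.

### 4.2 Linear interpolation

A dependence on $K$ of this kind is necessary. Let $\Psi_{\mathrm{lin}}\sigma$ be the distribution whose quantile function linearly interpolates the points $(\tau_k,\sigma_k)$ for $k=0,\dots,K+1$, where

$$\tau_0=0,\quad\tau_{K+1}=1,\quad\sigma_0=\min(\sigma_1,\min I),\quad\sigma_{K+1}=\max(\sigma_K,\max I).$$

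Interpolated quantile functions have been used in deep DRL (Zhou et al., 2021; Luo et al., 2022). We bound the error of this one using a regularised form of the entropy of Burg (1975).

**Theorem 4.2.** *Under $\Psi_{\mathrm{lin}}$, update (1) is a $\gamma$-contraction in the supremum norm, and*

$$\varepsilon(\Psi_{\mathrm{lin}})\le\frac DK\Big(1+\sqrt{8H\log(2K+1)}\Big).$$

Dividing the bounds of Theorems 4.1 and 4.2 by $HD/K$ answers question (iii).

**Corollary 4.3.** *Along any sequence of parameters with $H\to\infty$, the rate $HD/K$ in (2) is optimal over all imputation strategies, up to a constant, if and only if $\liminf(\log K)/H>0$.*

## 5. Conclusion

The two horizon factors in (2) have different origins. For CDRL, the factor comes entirely from the imputation strategy. For QDRL, it belongs to the statistics once $K$ is large. At each sufficiently long horizon, as $K\to\infty$, the optimal errors are $\Theta(1/K)$ and $\Theta(HD/K)$ respectively, with universal constants.

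Several questions remain. Theorem 3.4 is an existence result with unoptimised constants. We have not shown that $\Psi^*$ can be computed efficiently, that its fixed point is unique, or that its iterates converge. For quantiles with $1\ll\log K\ll H$, we locate $K\varepsilon_{\mathrm Q}/D$ only between the orders $\log K$ and $\sqrt{H\log K}$.

# Appendices

## A. Proofs of results from Section 3

We use the units of Section 3. A *leaf of value $y$* is an absorbing state with reward $(1-\gamma)y$. For $a\le y\le b$, to *round $y$ to $\{a,b\}$* is to replace it, using fresh randomness, by a random element of $\{a,b\}$ with mean $y$.

### A.1 Proof of Lemma 3.1

Take a deterministic chain of length $n$ ending in a leaf of value $0$. Draw its rewards $r_0,\dots,r_{n-1}$, indexed from the leaf, independently and uniformly from $[0,1]$. They are admissible because $(1-\gamma)N\ge1$.

Given the rewards, the learnt distribution at the start of the chain is the law of $Z_n$. Here $Z_0=0$, and $Z_{t+1}$ is $r_t+\gamma Z_t$ rounded to its neighbouring integers. The fractional part of $r_t+\gamma Z_t$ is uniform given the past. The rounding errors $\xi_t$ are therefore independent with density $(1-|\xi|)_+$, which has second moment $1/6$ and fourth moment $1/15$.

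The difference between $Z_n$ and the true return is $M=\sum_t\gamma^{n-1-t}\xi_t$, and $\mathbb EM^4\le3(\mathbb EM^2)^2$. By Hölder's inequality,

$$\mathbb E|M|\ge\sqrt{\mathbb EM^2/3}\ \xrightarrow{n\to\infty}\ \big(18(1-\gamma^2)\big)^{-1/2}>\sqrt H/6.$$

Some reward sequence thus has $W_1$ error at least $\sqrt H/6$. Projecting the true return distribution moves it by at most $1/2$. ∎

### A.2 Proof of Lemma 3.2

The set $\mathscr P([0,N])$ is convex, and compact under $W_1$. The cost $d$ is convex in $\nu$, and it is jointly continuous because $\|\mu-\mu'\|\le W_1(\mu,\mu')$.

Insert any continuous convex $\Phi\ge0$ into the definition of $\Gamma$. Then $\Gamma$ is continuous and convex. Its minimum over $\{\Pi\nu=p\}$ is attained, is convex in $p$ because $\Pi$ is affine, and is lower semicontinuous in $p$ by compactness. A finite convex function on a simplex is upper semicontinuous (Rockafellar, 1970, Theorem 10.2), so this minimum is continuous.

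Equation (3) therefore defines a map from the non-negative continuous convex functions on $\mathcal P_K$ to themselves. This map is a $\gamma$-contraction in the supremum norm, and we take $\Phi$ to be its fixed point.

Triangulate $\mathcal P_K$ so finely that $\Phi$ varies by at most $1-\gamma$ on each piece. Let $\Psi^*$ select a minimiser in (3) at each vertex, and extend it affinely on each piece. Then $\Pi\Psi^*p=p$. If $p=\sum_i\alpha_iv_i$ lies in a piece with vertices $v_i$, convexity gives

$$\Gamma(\Psi^*p)\le\sum_i\alpha_i\Phi(v_i)\le\Phi(p)+1-\gamma.\qquad∎$$

### A.3 Proof of Lemma 3.3

We use two standard facts. First, a bounded function $g$ with spectrum in $[-1,1]$ satisfies $\|g'\|_\infty\le\|g\|_\infty$ (Bernstein's inequality). Hence $|\varphi''|\le1$ and $|\varphi'''|\le1$ for $\varphi\in\mathcal B$. Second, for bounded functions with compact spectra, the spectrum of the product lies in the sum of the spectra.

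We begin with an auxiliary bound for a single backup.

**Lemma A.1.** *Let $\gamma\ge1/2$, $f\in\mathcal F$ and $\theta(z)=\operatorname{dist}(f(z)-z,\mathbb Z)$. Let $Z\sim\nu\in\mathscr P([0,N])$ be coupled with a random variable $G$ whose density has spectrum in $[-2,2]$. Then*

$$d(\nu,f)\le\mathbb E\big[\theta(Z)\mathbf 1_{Z\ne G}\big]+(1-\gamma)\big(\tfrac12\mathbb E|Z-G|+\tfrac38\big).$$

*Proof.* Fix $\varphi\in\mathcal B$, and let $\Lambda$ denote linear interpolation at the integers. Then

$$\int\varphi\,\mathrm d(\Pi f_\#\nu-f_\#\Pi\nu)=\mathbb Ec(Z),\qquad c=(\Lambda\varphi)\circ f-\Lambda(\varphi\circ f).$$

With $u$ the fractional part of $z$, the interpolation remainder is

$$(\Lambda\varphi-\varphi)(z)=\int k(z,v)\varphi''(z+v)\,\mathrm dv,\qquad k(z,v)=\big(\min\{(u+v)(1-u),\,u(1-u-v)\}\big)_+.$$

The kernel $k$ is Lipschitz and 1-periodic in $z$, and vanishes unless $-u<v<1-u$. On that range its derivative in $u$ is $1-2u-v$, whose absolute value has integral $(u^2+(1-u)^2)/2\le1/2$ over $v$. Thus

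$$\int k(z,v)\,\mathrm dv=\frac{u(1-u)}2\le\frac18,\qquad\int|k(z,v)-k(z',v)|\,\mathrm dv\le\frac12\operatorname{dist}(z-z',\mathbb Z).\tag{4}$$

Applying the remainder formula to $\varphi$ and to $\varphi\circ f$ gives $c=c_0+c_1$, where

$$c_0(z)=\int\big[k(f(z),v)-k(z,v)\big]\varphi''(f(z)+v)\,\mathrm dv,$$

$$c_1(z)=\int k(z,v)\big[\varphi''(f(z)+v)-\gamma^2\varphi''(f(z)+\gamma v)\big]\,\mathrm dv.$$

For $|v|\le1$, the last bracket has modulus at most $(1-\gamma)+(1-\gamma^2)\le3(1-\gamma)$. By (4), we obtain $|c_1|\le\frac38(1-\gamma)$ and $|c_0|\le\theta/2$.

We claim that $\mathbb Ec_0(G)=0$. Let $g$ be the density of $G$, and fix $v$. The function $z\mapsto g(z)\varphi''(f(z)+v)$ is integrable and has spectrum in $[-3,3]$. The continuous functions $k(\cdot,v)$ and $k(f(\cdot),v)$ have periods $1$ and $1/\gamma$, and have the same mean. By Fejér's theorem, their difference is a uniform limit of trigonometric sums whose frequencies have modulus at least $2\pi\gamma>3$. It therefore integrates to zero against $g(z)\varphi''(f(z)+v)$. Integrating over $v$ proves the claim.

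It follows that

$$\mathbb Ec_0(Z)=\mathbb E[c_0(Z)-c_0(G)]\le\tfrac12\mathbb E\big[(\theta(Z)+\theta(G))\mathbf 1_{Z\ne G}\big].$$

The result follows because $\theta$ is $(1-\gamma)$-Lipschitz. ∎

We now prove Lemma 3.3. Let $Y$ have the Jackson density

$$J(z)=\frac3{8\pi}\Big(\frac{\sin(z/4)}{z/4}\Big)^4.$$

This density is symmetric and has spectrum in $[-1,1]$. Also $\mathbb EY^2=12$, so $\mathbb E|Y|<7/2$.

**The learner.** Fix $p$, and draw $Z_0\sim p$ independently of $Y$. Set $L_0=Z_0-|Y|$ and $U_0=Z_0+|Y|$. Suppose $L_t\le Z_t\le U_t$ have been defined. Let $\nu_t$ be the unconditional law of $Z_t$, and let $f_t$ attain the maximum in $\Gamma(\nu_t)$. Note that $f_t$ is deterministic. Put

$$L_{t+1}=f_t(L_t),\qquad U_{t+1}=f_t(U_t),\qquad y=f_t(Z_t),$$

and obtain $Z_{t+1}$ by rounding $y$ to $\{a,b\}$, where

$$a=\max(\lfloor y\rfloor,L_{t+1}),\qquad b=\min(\lceil y\rceil,U_{t+1}).$$

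This rounding preserves the mean and stays within one grid cell. Hence $Z_{t+1}\in[0,N]$ and $\Pi\nu_{t+1}=\Pi(f_t)_\#\nu_t$. By (3),

$$\Phi(\Pi\nu_t)\le\Gamma(\nu_t)=d(\nu_t,f_t)+\gamma\Phi(\Pi\nu_{t+1}).\tag{5}$$

Call the particle *active* on the event $E_t=\{L_t<Z_t<U_t\}$, and *stopped* otherwise. A stopped particle remains stopped, and an active particle sits at an integer.

**The cost of active particles.** Let $\theta_t$ be the function of Lemma A.1 for $f_t$, and define

$$P_t=(Z_t-L_t)(U_t-Z_t)+\mathbf 1_{E_t}.$$

We claim that

$$\mathbb EP_{t+1}\le\mathbb EP_t-\tfrac12\mathbb E[\theta_t(Z_t)\mathbf 1_{E_t}].\tag{6}$$

Condition on the past. For a stopped particle, $P_t=P_{t+1}=0$. For an active particle, $\theta:=\theta_t(Z_t)$ equals $\operatorname{dist}(y,\mathbb Z)$, and the first term of $P_{t+1}$ has conditional mean

$$\gamma^2(Z_t-L_t)(U_t-Z_t)-(y-a)(b-y).$$

Thus neither term of $P_t$ increases in conditional mean, which suffices if $\theta=0$. If $\theta>0$, there are three cases.

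- If neither $a$ nor $b$ is an endpoint of $[L_{t+1},U_{t+1}]$, then $(y-a)(b-y)=\theta(1-\theta)\ge\theta/2$.
- If both are endpoints, the particle stops, and the indicator falls by $1$.
- If exactly one is an endpoint, say $b$, then $a$ is an integer. The particle stops with probability $(y-a)/(b-a)\ge\theta$. The other possibility is symmetric.

This proves (6). Since $P_t\ge0$ and $\mathbb EP_0=\mathbb EY^2+1=13$,

$$\sum_{t\ge0}\mathbb E[\theta_t(Z_t)\mathbf 1_{E_t}]\le26.\tag{7}$$

**The comparison variable.** Obtain $G_t$ by rounding $Z_t$ to $\{L_t,U_t\}$. Then $G_t=Z_t$ off $E_t$, and

$$\mathbb E|Z_t-G_t|\le\tfrac12\mathbb E(U_t-L_t)\le\tfrac72.$$

Given $(Z_0,Y)$, the endpoints are $C_t\pm\gamma^t|Y|$, where $C_t=f_{t-1}\circ\dots\circ f_0(Z_0)$. Every rounding preserves the mean, so $G_t$ has conditional mean $C_t$, and the two endpoints are equally likely. Hence $G_t$ has the law of $C_t+\gamma^tY$, whose density has spectrum in $[-\gamma^{-t},\gamma^{-t}]$.

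Let $n$ be the least integer with $\gamma^n<1/2$. Lemma A.1 applies at every $t<n$. Together with (5) and (7), it gives

$$\Phi(p)\le26+\big(\tfrac74+\tfrac38\big)(1-\gamma)\sum_{t<n}\gamma^t+\gamma^n\max\Phi\le29+\tfrac12\max\Phi.$$

Maximising over $p$ completes the proof. ∎

### A.4 Proof of Theorem 3.4

**Upper bound.** If $\gamma<1/2$, use the standard strategy. Its update is a $\gamma$-contraction in $W_1$, and each projection costs at most $1/2$. The limiting error is therefore at most $H/2\le1$.

Now let $\gamma\ge1/2$, and use $\Psi^*$. The update is a continuous map of a product of simplices to itself, so it has a fixed point by Brouwer's theorem.

For distributions on $[0,N]$ and $f\in\mathcal F$, we have

$$\|f_\#\mu-f_\#\mu'\|\le\gamma\|\mu-\mu'\|,\qquad W_1(\mu,\mu')\le\|\mu-\mu'\|+7.\tag{8}$$

The first inequality holds because $(\varphi\circ f)/\gamma\in\mathcal B$ whenever $\varphi\in\mathcal B$. For the second, if $\psi$ is 1-Lipschitz, then $\psi*J\in\mathcal B$ and $|\psi*J-\psi|\le\mathbb E|Y|<7/2$.

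Let $e_n(x,a)=\|p_n(x,a)-\eta_\pi(x,a)\|$. For a random transition from $(x,a)$, write $f=f_{R_0,\gamma}$, $p'=p_n(X_1,A_1)$ and $e'=e_n(X_1,A_1)$. Then $p_{n+1}(x,a)=\mathbb E[\Pi f_\#\Psi^*p']$. The triangle inequality, (8) and convexity of $\Phi$ give

$$e_{n+1}(x,a)\le\mathbb E[d(\Psi^*p',f)+\gamma e'],\qquad\Phi(p_{n+1}(x,a))\le\mathbb E\,\Phi(\Pi f_\#\Psi^*p').$$

Set $u_n=e_n+\gamma\Phi(p_n)$. By Lemmas 3.2 and 3.3,

$$\begin{aligned}u_{n+1}(x,a)&\le\mathbb E[\Gamma(\Psi^*p')+\gamma e']\\&\le\gamma\max u_n+(1-\gamma^2)\max\Phi+(1-\gamma)\\&\le\gamma\max u_n+117(1-\gamma).\end{aligned}$$

Hence $\limsup_n\max e_n\le117$, and (8) gives the stated $W_1$ bound. Initialising at a fixed point gives the bound on $\varepsilon_{\mathrm C}$.

**Lower bound.** Let $\varepsilon(\Psi)<\infty$. Take leaves of values $jN/(N+1)$ for $j=0,\dots,N+1$, and choose a fixed point $p_j$ at each. The $N+2$ points $\Pi(f_{0,\gamma})_\#\Psi p_j$ lie in an $N$-dimensional simplex, so they are affinely dependent. There are therefore probability vectors $w^+,w^-$ with disjoint supports that give the same mixture of these points. Put $w=w^+-w^-$, so that $\sum_j|w_j|=2$.

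Add two states of reward $0$ that move to the leaves according to $w^+$ and $w^-$. Choose $m$ with $0.81<\gamma^m\le0.9$, and precede both states by identical deterministic chains of length $m$. Since $(1-\gamma^m)N\ge1$, the chains can be given any total discounted reward $r\in[0,1]$.

The two starting states have the same learnt statistics. Their true return distributions are

$$\sum_jw_j^\pm\delta_{r+jh},\qquad h=\frac{\gamma^{m+1}N}{N+1}\in[0.66,0.9].$$

The projections of these distributions differ at the integer $k$ by $\omega(k-r)$, where $\omega(z)=\sum_jw_j(1-|z-jh|)_+$.

For $|v|\le0.1$, only $w_j$ and $w_{j\pm1}$ contribute to $\omega(jh+v)$, with coefficients $1-|v|$ and $1-h\pm v$. Thus

$$\sum_j|\omega(jh+v)|\ge2\big(0.9-2(1-h)\big)\ge0.44.$$

Integrating over $v$ gives $\int|\omega|\ge0.088$. Hence $\sum_k|\omega(k-r)|\ge0.08$ for some $r\in[0,1]$. On the integers, $W_1$ is at least half the $\ell_1$ distance, so the two projections are at least $0.04$ apart. One of them is at least $0.02$ from the common learnt distribution, which gives $\varepsilon(\Psi)\ge1/(50N)$. ∎

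## B. Proofs of results from Section 4

We change units so that $I=[0,1]$ and rewards lie in $[0,1-\gamma]$. Write $S_\mu=1-F_\mu$, and let $n_\mu(z)$ be the number of indices $k$ with $s_k(\mu)>z$. The function $n_\mu$ determines $s(\mu)$. Since $s_k(\mu)>z$ exactly when $F_\mu(z)<\tau_k$,

$$n_\mu(z)=\big\lceil KS_\mu(z)-\tfrac12\big\rceil,\qquad\text{and so}\qquad|n_\mu(z)-KS_\mu(z)|\le\tfrac12.\tag{9}$$

### B.1 Proof of Theorem 4.1

At a leaf of value $y$, the fixed-point equation reads $\sigma_k=(1-\gamma)y+\gamma\sigma_k$, so every learnt quantile equals $y$. By (9), the imputed distribution $\kappa_y=\Psi(y,\dots,y)$ satisfies

$$|S_{\kappa_y}(z)-\mathbf 1_{z<y}|\le\frac1{2K}\qquad\text{for all }z.\tag{10}$$

We construct states $x_t^+,x_t^-$ for $t=0,\dots,T$, maintaining the following invariant. The two states have the same learnt vector $\sigma^{(t)}\in[0,1]^K$, and at most $2^t-1$ of its coordinates are positive. We take both $x_0^+$ and $x_0^-$ to be the leaf of value $0$.

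**The next pair of states.** Let $t<T$, $\nu=\Psi\sigma^{(t)}$ and $\lambda_t=2^t/K\le1/8$. For $z\in[0,1)$, define

$$A(z)=(1-\lambda_t)KS_\nu(z),\qquad m(z)=\lceil2A(z)\rceil,\qquad B^\pm(z)=\frac{m(z)}2+\frac14\pm\frac18.$$

By (9) and the invariant, $0\le A\le2^t-\frac12$. Hence $0\le m\le2^{t+1}-1$ and $0<B^\pm<2^t$.

The function $A$ is non-increasing and right-continuous, and the ceiling function is non-decreasing and left-continuous. So $m$ is a non-increasing, right-continuous step function. There are therefore finitely supported distributions $\rho^\pm$ on $[0,1]$ with $S_{\rho^\pm}=B^\pm/2^t$ on $[0,1)$.

The state $x_{t+1}^\pm$ has reward $0$. It moves to $x_t^\pm$ with probability $1-\lambda_t$, and otherwise to a leaf whose value is drawn from $\rho^\pm$. Its learnt vector is $\gamma s(\mu^\pm)$, where

$$\mu^\pm=(1-\lambda_t)\nu+\lambda_t\sum_y\rho^\pm(\{y\})\kappa_y.$$

**The learnt quantiles agree.** For $z\in[0,1)$, (10) and the bound $-\frac12<A-\frac m2\le0$ give

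$$|KS_{\mu^\pm}-A-B^\pm|\le\frac{\lambda_t}2\le\frac1{16},\qquad|A+B^\pm-m|=\Big|A-\frac m2+\frac14\pm\frac18\Big|\le\frac38.$$

Thus $KS_{\mu^\pm}(z)$ is within $7/16$ of the integer $m(z)$. By (9), $n_{\mu^\pm}(z)=m(z)$ for both signs.

For $z<0$, every component of $\mu^\pm$ has $KS>K-\frac12$, so $n_{\mu^\pm}(z)=K$. For $z\ge1$, every component has $KS\le\frac12$, so $n_{\mu^\pm}(z)=0$. Hence $s(\mu^+)=s(\mu^-)\in[0,1]^K$, with $m(0)\le2^{t+1}-1$ positive coordinates. This establishes the invariant at $t+1$.

The only cycles in the MDP are the self-loops at the leaves, so the fixed point is unique. Stage $t$ uses at most $2^{t+1}-1$ leaves other than those of values $0$ and $1$. The total number of states is therefore at most $2^{T+1}+T\le K$.

**The true values separate.** The means of $\rho^+$ and $\rho^-$ differ by $2^{-t}\int_0^1(B^+-B^-)=2^{-t}/4$. So the difference $\Delta_t$ between the expected returns at $x_t^+$ and $x_t^-$ satisfies

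$$\Delta_0=0,\qquad\Delta_{t+1}=\gamma\Big((1-\lambda_t)\Delta_t+\frac1{4K}\Big).$$

Since $\prod_{t<T}(1-\lambda_t)\ge1-2^T/K\ge3/4$, we obtain $\Delta_T\ge\frac3{16K}\sum_{t=1}^T\gamma^t$.

Integrating (9) over $[0,1]$ shows that the average quantile of a distribution on $[0,1]$ is within $1/(2K)$ of its mean. The averages of the true quantiles at $x_T^\pm$ thus differ by at least $\Delta_T-1/K$. At one of these states, the average quantile error is at least half of this amount. Finally,

$$\sum_{t=1}^T\gamma^t=\gamma H(1-\gamma^T)\ge\gamma H(1-e^{-T/H})\ge\frac\gamma2\min(H,T).\qquad∎$$

### B.2 Proof of Theorem 4.2

For $\mu\in\mathscr P([0,1])$, let $g_\mu$ be the density of its absolutely continuous part, and define

$$\mathcal E(\mu)=\int_0^1\log\big(1+2Kg_\mu(z)\big)\,\mathrm dz.$$

By Jensen's inequality, $0\le\mathcal E\le\log(2K+1)$. We first show that interpolation can move a distribution only by increasing this entropy.

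**Lemma B.1.** *If $\mu\in\mathscr P([0,1])$ and $\mu'=\Psi_{\mathrm{lin}}s(\mu)$, then $K^2W_1(\mu,\mu')^2\le8(\mathcal E(\mu')-\mathcal E(\mu))$.*

*Proof.* Let $\sigma=s(\mu)$. For $0\le k\le K$, consider a cell $(\sigma_k,\sigma_{k+1})$ of length $h_k>0$, and put $w_k=\tau_{k+1}-\tau_k\in[\frac1{2K},\frac1K]$. On this cell, $\mu'$ has density $w_k/h_k$, and $\tau_k\le F_\mu\le\tau_{k+1}$. The function $u=g_\mu h_k/w_k$ therefore has average at most $1$ on the cell. Let $\delta_k$ be the average of $(1-u)_+$ there. For $z$ in the cell,

$$\tau_k+\int_{\sigma_k}^zg_\mu\le F_\mu(z)\le\tau_{k+1}-\int_z^{\sigma_{k+1}}g_\mu.$$

Hence $|F_\mu-F_{\mu'}|\le w_k\delta_k$ on the cell. Since $\sum_kh_k=1$,

$$K^2W_1(\mu,\mu')^2\le\Big(\sum_kh_k\delta_k\Big)^2\le\sum_kh_k\delta_k^2.$$

The cell contributes $\int-\log(1+\beta(u-1))$ to $\mathcal E(\mu')-\mathcal E(\mu)$, where $\beta=2Kw_k/(h_k+2Kw_k)\in[\frac12,1)$. For $v>-1$, we have $-\log(1+v)\ge-v+\frac12(-v)_+^2$. The contribution is therefore at least $\frac18\int(1-u)_+^2\ge h_k\delta_k^2/8$. Summing over cells proves the lemma. ∎

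The map $\Psi_{\mathrm{lin}}$ is 1-Lipschitz from the supremum norm to $W_\infty$, and $s$ is 1-Lipschitz in the other direction. So (1) is a $\gamma$-contraction. It preserves vectors in $[0,1]^K$, so its fixed point $\hat s$ consists of such vectors.

Let $\eta=\Psi_{\mathrm{lin}}\hat s$ and $b(x,a)=W_1(\eta(x,a),(\mathcal T^\pi\eta)(x,a))$. A change of variables gives

$$\mathcal E((f_{r,\gamma})_\#\mu)=\gamma\int_0^1\log(1+2Kg_\mu/\gamma)\ge\gamma\mathcal E(\mu).$$

The absolutely continuous part of a mixture dominates the mixture of the absolutely continuous parts. By concavity of the logarithm, $\mathcal E((\mathcal T^\pi\eta)(x,a))\ge\gamma\,\mathbb E_\pi\mathcal E(\eta(X_1,A_1))$. Since $\eta=\Psi_{\mathrm{lin}}s(\mathcal T^\pi\eta)$, Lemma B.1 yields

$$K^2b(x,a)^2\le8\big(\mathcal E(\eta(x,a))-\gamma\,\mathbb E_\pi\mathcal E(\eta(X_1,A_1))\big).$$

Telescoping along trajectories from $(x,a)$ gives

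$$K^2\,\mathbb E_\pi\sum_{t\ge0}\gamma^tb(X_t,A_t)^2\le8\log(2K+1).$$

The error $e=W_1(\eta,\eta_\pi)$ satisfies $e(x,a)\le b(x,a)+\gamma\,\mathbb E_\pi e(X_1,A_1)$. Iterating this and applying the Cauchy–Schwarz inequality, we obtain

$$e(x,a)\le\mathbb E_\pi\sum_{t\ge0}\gamma^tb(X_t,A_t)\le\frac{\sqrt{8H\log(2K+1)}}K.$$

Finally, the average quantile error at $(x,a)$ equals $\frac1K\int_0^1|n_{\eta(x,a)}-n_{\eta_\pi(x,a)}|$. By (9), this is at most $e(x,a)+1/K$. ∎
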